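# Minimax regret of process-constrained batch Bayesian optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

In process-constrained batch optimisation, the $K$ experiments of a batch must agree on some of the control variables. Vellanki et al., who introduced the problem, argued that a nested algorithm has regret sublinear in the number $T$ of batches. We determine the minimax simple and cumulative regret for Matérn kernels up to constant factors, for every $T$, every $K\ge2$, every smoothness and every noise level. One algorithm, *pc-BO(multilevel)*, attains both rates. The constraint is free for small batches and imposes a floor for large ones. Where the two regimes meet, simple regret must exceed both rates by a power of $\log^*T$. For Gaussian process priors, we also show that *pc-BO(basic)*, proposed without a guarantee, improves the leading regret term by $\sqrt K$, up to logarithms, under the squared exponential kernel.

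## 1 Introduction

Experiments that run side by side often share equipment. Alloy samples in one furnace can be removed at different times, but they all experience the same temperature. A fibre production device can be run at several flow rates before anyone rebuilds its geometry. An experimenter then needs to know how far a larger batch can compensate for having few batches.

Vellanki et al. [19] formalised this as process-constrained batch Bayesian optimisation and proposed two algorithms, pc-BO(basic) and pc-BO(nested). Their main result is that the average regret of the outer loop of pc-BO(nested) tends to zero. The bound shows no gain from the batch size and has no matching lower bound.

The problem is as follows. Let $\mathcal X^c=[0,1]^p$ and $\mathcal X^{uc}=[0,1]^q$, with $p,q\ge1$ and $d=p+q$. At iteration $t\le T$, an algorithm chooses one constrained setting $c_t\in\mathcal X^c$ and $K\ge2$ points $x_{t,k}=(c_t,u_{t,k})$, $0\le k<K$. It then observes $f$ at these points with independent $N(0,\sigma^2)$ noise, where $\sigma\ge0$. At the end it recommends $\hat x=(\hat c,\hat u)$. With $f^*=\max f$ and $g(c)=\max_uf(c,u)$, define

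$$R_T^c=\sum_{t\le T}\big(f^*-g(c_t)\big),\qquad R_T=\sum_{t\le T}\big(f^*-\max_kf(x_{t,k})\big),$$

$$S_T^c=f^*-g(\hat c),\qquad S_T=f^*-f(\hat x).$$

The outer regret $R_T^c$ is the quantity analysed in [19]. Clearly $R_T^c\le R_T$ and $S_T^c\le S_T$.

Put $L_0(z)=z$ and $L_{r+1}(z)=\max\{1,\log L_r(z)\}$, and let

$$\varepsilon=\min\Bigg\{1,\ (TK)^{-\nu/d}+\min_{r=1,2,\dots}\Bigg[\Big(\frac rT\Big)^{\nu/p}+\Big(\frac{\sigma^2L_r(T)}{TK}\Big)^{\nu/(2\nu+d)}\Bigg]\Bigg\}.\tag{1}$$

Let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of a unit-variance Matérn kernel with smoothness $\nu>0$. Our main result (Theorems 1 and 2) is

$$\boxed{\ \inf_{\rm alg}\sup_{f\in\mathcal F}\mathbb E R_T\asymp1+T\varepsilon,\qquad\inf_{\rm alg}\sup_{f\in\mathcal F}\mathbb E S_T\asymp\varepsilon,\ }$$

and the same holds for $R_T^c$ and $S_T^c$. The constants depend only on the kernel, $p$ and $q$. For a ball of radius $B$, replace $\sigma$ by $\sigma/B$ and multiply the regrets by $B$.

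The integer $r$ measures how often each region of $\mathcal X^c$ is visited. Returning to a region allows promising observations to be checked, but leaves fewer batches for other regions. Equation (1) gives the best compromise.

## 2 Related background

### 2.1 Bayesian optimisation

Regret is usually studied either for a draw from a Gaussian process (GP) or for a fixed function in an RKHS ball. Srinivas et al. [17] treat both models using $\gamma_n$, the maximum information gain of $n$ observations.

For Matérn balls and $n$ sequential evaluations, the optimal noiseless simple regret has order $n^{-\nu/d}$ [3]. With noise, the lower bound is of order $(\sigma^2/n)^{\nu/(2\nu+d)}$ [16]. Phased elimination and maximum variance reduction are nearly optimal [10, 11]. Ma and Scarlett [13] obtain the exact order of noisy cumulative regret for $\nu<2$. Liu [12] proves that noiseless cumulative regret is bounded at $\nu=d$.

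We use two standard facts. Below, $\lesssim$ and $O(\cdot)$ hide constants depending only on the kernel, $p$ and $q$.

**(F1)** The Matérn RKHS on the cube is the restriction of $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norm [3]. The ball $\mathcal F$ is equicontinuous and bounded by one.

**(F2)** If $F\in H^{\nu+d/2}$ and $R$ is a cube of side $h$, some polynomial $\phi$ of degree less than $\nu+d/2$ satisfies $\sup_R|F-\phi|\lesssim h^\nu|F|_{H^{\nu+d/2}(R)}$. This is the Bramble–Hilbert lemma [7] with Sobolev embedding and scaling. Over disjoint cubes, the squares of these Sobolev–Slobodeckij seminorms sum to at most the squared global seminorm.

### 2.2 Batch Bayesian optimisation methods

GP-BUCB [5] and GP-UCB-PE [4] choose all coordinates of a batch freely, as does the method in the recent analysis of Takeno and Iwazaki [18]. For process constraints, Grimm et al. [8] develop Thompson sampling methods and evaluate them empirically.

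The only earlier regret analysis of process constraints that we know is [19]. It applies GP confidence bounds to $g$, which is generally not Gaussian, and treats the non-negative inner regret as observation noise. Our proofs need neither step.

### 2.3 Constrained batches vs. limited adaptivity

Iterated logarithms are known to govern best-arm identification with few rounds of feedback [1]; see also [15]. Our model has $T$ rounds, but a similar effect appears because a typical region of $\mathcal X^c$ receives only a few of them.

Several tools below are borrowed. Algorithm 1 combines sequential thresholding [9, 14] with a tower schedule as in [1]. Algorithm 2 uses phased elimination [11], barycentric spanners [2] and multilevel polynomial thresholding, as in [6]. The first two summation arguments for Lemma 5 have counterparts in [12, Lemma 7]. The bump functions in the lower bound follow [3, 16].

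## 3 Proposed method

The algorithm keeps a finite set $A_j$ of plausible maximisers. In phase $j$ it estimates $f$ to accuracy $O(\eta_j)$, where $\eta_j=2^{-j\nu}$. It uses only constrained settings from the projection $P_j$ of $A_j$ on $\mathcal X^c$. Write $\Omega_j=P_j\times\mathcal X^{uc}$.

**Anchors.** For $c\in P_j$, the *anchor* $x_j(c)$ maximises the previous estimate $\hat f_{j-1}$ among the points of $A_j$ with constrained part $c$. Every batch at $c$ in phase $j$ contains its anchor. The other $K-1$ places are used for measurements, and spare places repeat the anchor.

**Nodes.** At level $i$, partition each of $\mathcal X^c$ and $\mathcal X^{uc}$ into dyadic cubes of side $2^{-i}$. Their products are the level-$i$ *cells*. Let $\Pi$ consist of the polynomials of degree at most $\lceil\nu+d/2\rceil$ in each variable, and let $\Pi^c$ be those depending only on $c$.

Fix an integer $\kappa\ge1$ with the following property. If $\mathcal N$ has a point in each level-$(i+\kappa)$ subcube of a level-$i$ cube $Q\subseteq\mathcal X^c$, then

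$$\sup_Q|\phi|\le2\max_{\mathcal N}|\phi|\qquad(\phi\in\Pi^c).\tag{2}$$

Such a $\kappa$ exists because $\sup_Q\|\nabla\phi\|\lesssim2^i\sup_Q|\phi|$.

A cube in $\mathcal X^c$ is *live* if it meets $P_j$. Its *leader* is a setting in it whose anchor has the largest value of $\hat f_{j-1}$. A level-$i$ cube $Q$ is *full* if all its level-$(i+\kappa)$ subcubes are live. The *candidates* of a full cube are the leaders of these subcubes. The candidates of any other live cube are all of $P_j\cap Q$.

Regard the candidates as evaluation functionals on $\Pi^c$. Choose among them a basis $V(Q)$ of their span with maximal absolute determinant. Take $w_v\in\Pi^c$ with $w_v(v')=\mathbf 1\{v=v'\}$ on $V(Q)$. By Cramer's rule, at every candidate we have $|w_v|\le1$ and $\phi=\sum_v\phi(v)w_v$ for all $\phi\in\Pi^c$. Using (2) for full cubes, the identity holds throughout $P_j\cap Q$, with $|w_v|\le2$. Let $V_{j,i}$ be the union of the sets $V(Q)$ at level $i$.

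In each cube of $\mathcal X^{uc}$, use a scaled copy of a fixed interior tensor grid with $\lceil\nu+d/2\rceil+1$ points per coordinate. Let $l_z$ be its Lagrange polynomials. The pairs $(v,z)$ are the *nodes* of a cell. On $\Omega_j$, define cell by cell

$$I_i\phi(c,u)=\sum_{v,z}\phi(v,z)\,w_v(c)\,l_z(u),\qquad I_{-1}=0.$$

Within a cell, $I_i$ returns a member of $\Pi$ and reproduces $\Pi$. It uses at most $D$ nodes, with weights of absolute sum at most $\Lambda$, where $D,\Lambda\lesssim1$. We suppress its dependence on $j$.

**Measurements.** Let $\theta_i$ be the vector of values of $f-I_{i-1}f$ at the level-$i$ nodes. Its length is at most $M_i=D2^{id}$. A *measurement* of one coordinate substitutes fresh observations into this definition. It takes at most $D+1$ evaluations, at settings in $V_{j,i}\cup V_{j,i-1}$. It is Gaussian and unbiased, with variance at most $\varsigma^2=(1+\Lambda)^2\sigma^2$.

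**Parameters.** Let $r$ attain the inner minimum in (1), and put $a=L_r(T)$. The constants $C_0$, $C_1$ and $C_*>1$ are fixed in Lemmas 1, 3 and 4. If $C_*\varepsilon>1$, every algorithm meets the claimed upper bounds, since $|f|\le1$. Otherwise let $J\ge0$ be the largest integer with $\eta_J\ge C_*\varepsilon$. Then (1) gives

$$\max\Big\{r2^{Jp},\ \frac{2^{Jd}}K,\ \frac{\sigma^2a\,2^{J(2\nu+d)}}K\Big\}\le C_*^{-p/\nu}\,T.\tag{3}$$

By equicontinuity, there is a finite set $A_0$ with $\max_{A_0}f\ge f^*-\varepsilon$ for all $f\in\mathcal F$. Set $\hat f_{-1}=0$.

---

**Algorithm 1** Sift$(\theta,M,s,\tau,\delta)$: estimation of a nearly sparse vector of length at most $M$.

Set $b=\log(4s/\delta)$, $\lambda=2\varsigma^2/\tau^2$ and $\ell_\infty=1+\log M$. With $1/0=\infty$, set

$$\ell_1=\min\{\ell_\infty,\max(a,\,1/\lambda,\,1+2\log s)\},\qquad\ell_{k+1}=\min\{\ell_\infty,e^{\ell_k}\}.$$

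Start with all coordinates. **For** passes $k=1,2,\dots$:

1. Measure each remaining coordinate $n_k=1+\lfloor\lambda(b+3\ell_k)\rfloor$ times. Group the evaluations of the pass by constrained setting and pack them into batches.
2. Drop each coordinate whose mean in this pass has modulus at most $2\tau$.
3. If $\ell_k=\ell_\infty$, return these means for the remaining coordinates and zero for the others.
4. If more than $s+M/\ell_{k+1}^2$ coordinates remain, return the zero vector.

---

**Algorithm 2** pc-BO(multilevel).

**For** phases $j=0,\dots,J$:

1. Construct the anchors and nodes from $A_j$ and $\hat f_{j-1}$.
2. For $i=0,\dots,j$, compute $\hat\theta_i=\mathrm{Sift}(\theta_i,M_i,s_{j,i},\tau_{j,i},\delta_i)$, where
$$\tau_{j,i}=\eta_j2^{-(j-i)/2},\qquad s_{j,i}=\lceil C_0^2\eta_i^2/\tau_{j,i}^2\rceil,\qquad\delta_i=2^{-(\nu+1)(J-i)}.$$
3. Put $\hat f_j=\sum_{i\le j}I_i\hat\theta_i$ and $A_{j+1}=\{x\in A_j:\hat f_j(x)\ge\max_{A_j}\hat f_j-2C_1\eta_j\}$.

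Recommend any $\hat x\in A_{J+1}$, and use it as the anchor of all remaining batches.

---

### 3.1 Convergence analysis for pc-BO(multilevel)

Fix $f\in\mathcal F$. No implied constant in Lemmas 1–4 depends on $C_*$.

**Lemma 1.** *In phase $j$ we have $I_jf=\sum_{i\le j}I_i\theta_i$ on $\Omega_j$. Moreover, for a constant $C_0$ and all $i\le j$,*

$$\sum_{R\text{ of level }i}\ \sup_{R\cap\Omega_j}|f-I_if|^2\lesssim\eta_i^2,\qquad\|\theta_i\|_2\le C_0\eta_i.$$

*Proof.* The function $I_{i-1}f$ agrees with a member of $\Pi$ on each level-$i$ cell. Hence $I_i\theta_i=I_if-I_{i-1}f$, and the sum telescopes.

For $\phi\in\Pi$, reproduction gives $|f-I_if|\le(1+\Lambda)\sup_R|f-\phi|$ on $R\cap\Omega_j$. The first inequality now follows from (F1) and (F2). The second follows from the first because a level-$(i-1)$ cell contains at most $2^dD$ level-$i$ nodes. For $i=0$, use $|f|\le1$. ∎

In particular, at most $s_{j,i}$ coordinates of $\theta_i$ exceed $\tau_{j,i}$ in modulus. Put $r_j=\min\{r,j+1\}$.

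**Lemma 2.** *Each call of Sift in phase $j$ has the following properties.*

1. *Conditionally on the past, with probability at least $1-\delta$, every coordinate satisfies $|\hat\theta-\theta|\le\min\{3\tau,|\theta|\}$.*
2. *It always makes $O(r_j)$ passes. It measures each coordinate at most four times, apart from $O(M\lambda(a+b))$ further measurements in total.*

The derivation is in the supplementary material.

Say that a phase *succeeds* if the inequality in part 1 holds in all its calls. Let $j^*$ be the first phase that fails, with $j^*=J+1$ if none does. Let $x^\circ$ maximise $f$ on $A_0$, and put $\Delta(x)=f(x^\circ)-f(x)$.

**Lemma 3.** *For a suitable constant $C_1$, we have $\Delta\lesssim\eta_j$ on $A_j$ whenever $j\le j^*$. Also $\mathbb E\eta_{j^*}\le5\eta_J$.*

*Proof.* In a successful phase, Lemma 1 gives

$$\sup_{\Omega_j}|\hat f_j-f|\le O(\eta_j)+3\Lambda\sum_{i\le j}\tau_{j,i}\le C_1\eta_j,$$

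which defines $C_1$. If $x^\circ\in A_j$, it follows that $x^\circ\in A_{j+1}$ and that $\Delta\le4C_1\eta_j$ on $A_{j+1}$. Induction, starting from $\Delta\le2$ on $A_0$, proves the first claim.

Phase $j$ fails with probability at most $\sum_{i\le j}\delta_i\le2\delta_j$. Therefore

$$\mathbb E\eta_{j^*}\le\eta_J+2\sum_{j\le J}\delta_j\eta_j=\eta_J\Big(1+2\sum_{j\le J}2^{-(J-j)}\Big)\le5\eta_J.\qquad∎$$

To count batches, define

$$G_j=r_j2^{jp}+\frac{2^{jd}}K,\qquad\tilde G_j=\frac{\sigma^2(a+J-j)\,2^{j(2\nu+d)}}K.$$

**Lemma 4.** *The number of batches run at a setting $c$ in phase $j$ is at most a constant times*

$$2^{-jp}G_j\cdot\#\{i\le j:c\in V_{j,i}\}+\tilde n_j(c),$$

*where $\tilde n_j\ge0$ and $\sum_c\tilde n_j(c)\le\tilde G_j$. For a large enough constant $C_*$, all phases always finish within $T$ batches.*

*Proof.* Within one pass, $n$ evaluations at one setting take $\lceil n/(K-1)\rceil\le1+2n/K$ batches. Membership of $V_{j,i}$ involves a setting only in the calls at levels $i$ and $i+1$. These calls make $O(r_j)$ passes. Measuring all their coordinates four times requires $O(2^{iq})$ evaluations on account of this membership. This gives the first term, since $r_j+2^{iq}/K\le2^{-jp}G_j$.

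The call at level $i$ has $b\lesssim1+J-i$. By Lemma 2, the further evaluations number at most a constant times

$$\sum_{i\le j}2^{id}\,\sigma^22^{2j\nu}2^{j-i}(a+J-i)\lesssim K\tilde G_j,$$

where we used $d\ge2$. This gives the second term.

Finally, $|V_{j,i}|\lesssim2^{ip}$. The total number of batches is thus $\lesssim\sum_{j\le J}(G_j+\tilde G_j)\lesssim C_*^{-p/\nu}T$, by geometric summation and (3). ∎

Charging $O(\eta_j)$ to every batch of phase $j$ would lose a logarithm when $\nu=p$ or $\nu=d$. The use of leaders avoids this loss.

**Lemma 5.** *Let $W_j=2^{-jp}\sum_{i\le j}\sum_{v\in V_{j,i}}\Delta(x_j(v))/\eta_j$. On every run, $\sum_{j\le\min(j^*,J)}W_j\lesssim1$.*

The derivation is in the supplementary material.

**Theorem 1.** *For all $T\ge1$, $K\ge2$, $\sigma\ge0$ and $f\in\mathcal F$, pc-BO(multilevel) satisfies $\mathbb ES_T\lesssim\varepsilon$ and $\mathbb ER_T\lesssim1+T\varepsilon$.*

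*Proof.* The sets $A_j$ are nested and non-empty, so $\hat x\in A_{j^*}$. Lemma 3 gives $\mathbb ES_T\lesssim\varepsilon+\eta_J\lesssim\varepsilon$.

The regret of a batch is at most $\varepsilon$ plus the value of $\Delta$ at its anchor. All anchors used after phase $\min(j^*,J)$ lie in $A_{j^*}$. Lemmas 3–5 therefore give

$$R_T\lesssim T\varepsilon+T\eta_{j^*}+\sum_{j\le\min(j^*,J)}\eta_j(G_jW_j+\tilde G_j)\lesssim T\varepsilon+T\eta_{j^*}+\max_{j\le J}\eta_jG_j+\sum_{j\le J}\eta_j\tilde G_j.$$

The last sum is $\lesssim\eta_J\tilde G_J\le T\eta_J$ by (3). For the maximum, treat the two parts of $G_j$ separately.

If $\nu\le p$, then $\eta_jr_j2^{jp}\le\eta_Jr2^{Jp}\le T\eta_J$. If $\nu>p$, then $\eta_jr_j2^{jp}\le(j+1)2^{-j(\nu-p)}\lesssim1$. The sequence $\eta_j2^{jd}/K$ is monotone in $j$, so it is at most $\max\{1,T\eta_J\}$. Taking expectations and applying Lemma 3 completes the proof. ∎

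### 3.2 Lower bound for all algorithms

For an integer $N\ge2$, partition $\mathcal X^c$ into $n=N^p$ equal cubes, called *columns* and indexed by $\alpha$. Partition $\mathcal X^{uc}$ into $m=N^q$ equal cubes indexed by $\beta$. Fix a smooth $\psi\ge0$, supported in $(0,1)^d$, with maximum one. With $x_{\alpha\beta}$ the lower corner of cell $(\alpha,\beta)$, put

$$f_{\alpha\beta}(x)=h\,\psi\big(N(x-x_{\alpha\beta})\big),\qquad h=N^{-\nu}/C_2.$$

Since $\|\psi(N\cdot)\|_{H^{\nu+d/2}}\lesssim N^\nu$, these functions lie in $\mathcal F$ for a suitable constant $C_2$.

Let $\hat\alpha$ be the column containing $\hat c$. Under $f_{\alpha\beta}$, we have $S_T^c=h$ whenever $\hat\alpha\ne\alpha$. Write $\mathbb P_{\alpha\beta}$ and $\mathbb P_0$ for the laws of a run under $f_{\alpha\beta}$ and under the zero function. Write $\exp^{(k)}$ for the $k$-fold iterate of $\exp$.

**Lemma 6.** *The average of $\mathbb P_{\alpha\beta}(\hat\alpha=\alpha)$ over $(\alpha,\beta)$ is at most $3/4$ if any of the following holds:*

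- *(a) $8T\le n$ or $8TK\le nm$;*
- *(b) $\sigma>0$ and $16TKh^2\le nm\sigma^2$;*
- *(c) $\sigma>0$ and $\exp^{(2\rho+3)}(w)\le m$, where $\rho=\lceil8T/n\rceil$ and $w=\max\{1,Kh^2/(m\sigma^2)\}$.*

*Proof.* By conditioning on its random seed, we may assume the algorithm is deterministic. The average of $\mathbb P_0(\hat\alpha=\alpha)$ is $1/n\le1/2$.

In case (a), a run queries at most one eighth of the cells. The laws $\mathbb P_{\alpha\beta}$ and $\mathbb P_0$ agree on runs that avoid cell $(\alpha,\beta)$, so the average is at most $1/2+1/8$.

In case (b), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\alpha\beta})$ is at most $TKh^2/(2nm\sigma^2)\le1/32$. Pinsker's and Jensen's inequalities again give $1/2+1/8$.

For case (c), fix $\alpha$. Call a batch a *visit* if its setting lies in column $\alpha$, and let $N_\alpha$ count the visits. Let $v_{\beta,k}$ be the sum of $f_{\alpha\beta}(x)^2/\sigma^2$ over the points of the $k$th visit, or zero if there is no such visit. Then $\sum_\beta v_{\beta,k}\le wm$. Define

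$$Z_0=0,\qquad z_k=4^{k+4}\,w\,e^{Z_{k-1}},\qquad Z_k=Z_{k-1}+z_k.$$

We have $Z_1=1024w\le\exp^{(3)}(w)$. For $k\ge1$, also $Z_{k+1}\le Z_k+4Z_ke^{Z_k}\le\exp^{(2)}(Z_k)$. Hence

$$64e^{Z_\rho}\le\exp^{(2)}(Z_\rho)\le\exp^{(2\rho+3)}(w)\le m.\tag{4}$$

*A truncated alternative.* Let $\tilde{\mathbb P}_\beta$ be the following law. At visit $k$, the observations have mean $f_{\alpha\beta}$ if $k\le\rho$ and $v_{\beta,k'}\le z_{k'}$ for all $k'\le k$. All other observations have mean zero. These means are determined before the batch is observed, so

$$Y_\beta=\frac{d\tilde{\mathbb P}_\beta}{d\mathbb P_0}=\prod\exp\Big(\frac{\mu y}{\sigma^2}-\frac{\mu^2}{2\sigma^2}\Big),$$

where the product runs over observations $y$ with their assigned means $\mu$.

The square $Y_\beta^2$ is the likelihood ratio for the doubled means, multiplied by $\exp(\sum\mu^2/\sigma^2)$. Thus $\mathbb E_0Y_\beta^2\le e^{Z_\rho}$. For $\beta\ne\beta'$ the bumps have disjoint supports, so $Y_\beta Y_{\beta'}$ is itself a likelihood ratio and has mean one. The mixture $m^{-1}\sum_\beta\tilde{\mathbb P}_\beta$ therefore has $\chi^2$-divergence at most $e^{Z_\rho}/m$ from $\mathbb P_0$. By (4), their total variation distance is at most $1/16$.

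*The thresholds are rarely exceeded.* The event $E_{\beta,k}=\{v_{\beta,k}>z_k\}$ is determined before visit $k$ is observed, or at the end of the run if there is no such visit. The likelihood ratio stopped at that time has second moment at most $e^{Z_{k-1}}$. The Cauchy–Schwarz, Jensen and Markov inequalities give

$$\frac1m\sum_\beta\tilde{\mathbb P}_\beta(E_{\beta,k})\le\Big(e^{Z_{k-1}}\frac1m\sum_\beta\mathbb P_0(E_{\beta,k})\Big)^{1/2}\le\Big(\frac{e^{Z_{k-1}}w}{z_k}\Big)^{1/2}=2^{-k-4}.$$

The laws $\mathbb P_{\alpha\beta}$ and $\tilde{\mathbb P}_\beta$ agree outside $\{N_\alpha>\rho\}\cup\bigcup_{k\le\rho}E_{\beta,k}$. Consequently

$$\frac1m\sum_\beta\mathbb P_{\alpha\beta}(\hat\alpha=\alpha)\le\mathbb P_0(\hat\alpha=\alpha\text{ or }N_\alpha>\rho)+\frac1{16}+\frac1{16}.$$

Since $\sum_\alpha N_\alpha=T$, the average of $\mathbb P_0(N_\alpha>\rho)$ is at most $T/(n\rho)\le1/8$. Averaging over $\alpha$ gives $3/4$. ∎

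**Theorem 2.** *For all $T\ge1$, $K\ge2$ and $\sigma\ge0$, every algorithm, randomised or not, satisfies $\sup_{\mathcal F}\mathbb ES_T^c\gtrsim\varepsilon$ and $\sup_{\mathcal F}\mathbb ER_T^c\gtrsim1+T\varepsilon$.*

*Proof.* We first show that if all three conditions of Lemma 6 fail, then $\varepsilon\le C_3N^{-\nu}$ for a constant $C_3$. Failure of (a) gives $T>n/8$ and $(TK)^{-\nu/d}\lesssim N^{-\nu}$. When $\sigma=0$, taking $r=1$ in (1) finishes this step.

Suppose $\sigma>0$. Failure of (c) gives $y:=\exp^{(2\rho+3)}(w)>m$. Also $y\ge\rho$ and $n\le m^p$. Using $z^2\le e^z$ for $z\ge0$,

$$T\le\rho n\le y^{p+1}\le\exp^{(p)}(y).$$

Hence $r=2\rho+3+p$ satisfies $L_r(T)\le w$. As $\rho\le16T/n$, we have $(r/T)^{\nu/p}\lesssim N^{-\nu}$. Failure of (a) and (b) also gives

$$\frac{\sigma^2L_r(T)}{TK}\le\max\Big\{\frac{\sigma^2}{TK},\frac{h^2}{mT}\Big\}\le\frac{16h^2}{nm}\lesssim N^{-(2\nu+d)}.$$

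Substituting in (1) proves $\varepsilon\le C_3N^{-\nu}$.

Now take the least $N\ge2$ with $C_3N^{-\nu}<\varepsilon$. Lemma 6 applies, and $N^{-\nu}\gtrsim\varepsilon$ because $\varepsilon\le1$. Some $f_{\alpha\beta}$ therefore has $\mathbb ES_T^c\ge h/4\gtrsim\varepsilon$.

Recommending a uniformly chosen $c_t$ gives $\mathbb ES_T^c=\mathbb ER_T^c/T$, so $\sup_{\mathcal F}\mathbb ER_T^c\gtrsim T\varepsilon$. Finally, take $N=2$. The first setting is chosen without data, and it misses a uniformly chosen column with probability at least $1/2$. Thus $\sup_{\mathcal F}\mathbb ER_T^c\gtrsim1$. ∎

### 3.3 Convergence analysis for pc-BO(basic)

We now turn to the GP prior model of [19]. Their pc-BO(basic) chooses $x_{t,0}$ by maximising $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$, where $\mu_{t-1}$ and $\sigma_{t-1}^2$ are the posterior mean and variance. Each further point has the same constrained part. It maximises the posterior variance given all points selected so far.

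The next proof uses the confidence argument of [17]. Its separate counting of highly informative rounds is in the manner of [10, 18].

**Theorem 3.** *Let $\sigma>0$, and let $f$ be a continuous centred GP with variance at most one. Suppose that $f$ is $\Gamma$-Lipschitz for $\|\cdot\|_\infty$ with probability at least $1-\delta/2$, where $\Gamma>0$. Set $\beta_t=2\log\big((1+\lceil\Gamma t^2\rceil^d)\pi^2t^2/(3\delta)\big)$. With probability at least $1-\delta$, pc-BO(basic) satisfies, for all $T$,*

$$R_T\le2\sqrt{\beta_T}\,\min\Bigg\{\sqrt{\frac{2T\gamma_T}{\log(1+\sigma^{-2})}},\ \ \sigma\sqrt{\frac{10\,T\gamma_{TK}}K}+2\gamma_{TK}\Bigg\}+\frac{\pi^2}6.$$

*Proof.* At time $t$, take a regular grid of $\lceil\Gamma t^2\rceil^d$ points. By a Gaussian union bound, with probability at least $1-\delta/2$ we have $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ on this grid and at $x_{t,0}$, for all $t$. Together with the Lipschitz event, this gives

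$$f^*-f(x_{t,0})\le2\sqrt{\beta_tv_t}+t^{-2},\qquad v_t=\sigma_{t-1}^2(x_{t,0})\le1.$$

Conditioning only on the first points of earlier batches can only increase $v_t$. So $\sum_t\log(1+v_t/\sigma^2)\le2\gamma_T$. Concavity of the logarithm and Cauchy–Schwarz give the first bound.

For the second, let $s_k$ and $s'_k$ be the variances at $x_{t,k}$ and $x_{t,0}$ just before point $k$ is added. The selection rule gives $s_k\ge s'_k$. The variance update and Cauchy–Schwarz give $s'_{k+1}\ge s'_k/(1+s_k/\sigma^2)$. Put $\iota_t=\sum_k\log(1+s_k/\sigma^2)$. Then $s_k\ge v_te^{-\iota_t}$, and $\sum_t\iota_t\le2\gamma_{TK}$.

At most $2\gamma_{TK}$ batches have $\iota_t>1$. In any other batch, each $s_k/\sigma^2$ is at most $e-1$, so

$$\iota_t\ge\sum_k\frac{s_k}{(e-1)\sigma^2}\ge\frac{Kv_t}{e(e-1)\sigma^2}\ge\frac{Kv_t}{5\sigma^2}.$$

Cauchy–Schwarz now gives $\sum_t\sqrt{v_t}\le2\gamma_{TK}+\sigma\sqrt{10T\gamma_{TK}/K}$. ∎

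For the squared exponential kernel and fixed $\sigma$, $\gamma_n$ grows at most like $\log^{d+1}n$ [17]. Up to logarithms, the bound is then $1+\sqrt{T/K}$. The bound stated in [19] is $\sqrt T$, and it covers only the outer regret.

## 4 Examples

We illustrate (1) analytically; no numerical experiments are reported.

### 4.1 Exact evaluations

For $\sigma=0$, the minimax simple regret has order $(TK)^{-\nu/d}+T^{-\nu/p}$. Larger batches improve the order until $K$ reaches $T^{q/p}$.

A sequential method can always respect the constraint by repeating one point $K$ times. It then queries at most $T$ cells, so the argument for Lemma 6(a) limits it to order $T^{-\nu/d}$. The two-stage heat treatment of [19] has $p=q=2$. With $\nu=5/2$ and $K\ge T$, repetition achieves at best $T^{-5/8}$, while the optimal rate is $T^{-5/4}$.

### 4.2 Noisy evaluations

Take $\sigma=1$ and $K_*=T^{(2\nu+q)/p}$. Let $\log^*T$ be the least $r\ge1$ with $L_r(T)=1$.

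| Batch size | Order of minimax simple regret |
|---|---|
| $K\le K_*/(\log^*T)^{(2\nu+d)/p}$ | $(TK)^{-\nu/(2\nu+d)}$ |
| $K\asymp K_*$ | $(\log^*T/T)^{\nu/p}$ |
| $K\ge K_*L_r(T)$, for a fixed $r$ | $T^{-\nu/p}$ |

The upper estimates in the first two rows take $r=\log^*T$. For the lower estimate in the second row, either $r>\frac12\log^*T$, or $L_r(T)$ is at least an exponential tower of height $\lfloor\frac12\log^*T\rfloor-1$. Such a tower eventually exceeds every fixed power of $\log^*T$.

In the first row, the algorithm matches the lower bound for $TK$ fully sequential, unconstrained evaluations [16]. At $K\asymp K_*$, the rates in the first and third rows coincide, yet the true regret is larger by an unbounded factor. Adding those two rates therefore does not give the minimax regret.

## 5 Conclusion

We have determined, up to constants, the minimax simple and cumulative regret of process-constrained batch optimisation over Matérn balls. The rate shows when the constraint is free, when larger batches stop helping, and what the transition costs. The optimal algorithm needs the horizon, the noise level, the kernel and a norm bound, and its constants have not been tuned for practice. Under a GP prior, pc-BO(basic) converges and benefits from the batch size, although we do not claim that Theorem 3 is tight.

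## Supplementary material

### Derivation for Lemma 2

All $\ell_k$ are at least one. Apart from the last pass, they at least double from one pass to the next. Summing over the scheduled passes,

$$\sum_ke^{-\ell_k}\le\frac1{e-1}+\frac1e<1,\qquad\sum_k\frac1{\ell_k}\le3,\qquad\sum_k\ell_k\le3\ell_\infty.\tag{5}$$

*Accuracy.* Generate in advance the mean of every coordinate in every pass, whether or not it is used. Call a mean *bad* if its error exceeds $\tau$. In pass $k$ this has probability at most $\pi_k=2e^{-b-3\ell_k}$. Call a coordinate *large* if $|\theta|>\tau$. There are at most $s$ large coordinates. Exclude the following events.

- A large coordinate has a bad mean in pass $k$. This has probability at most $s\pi_k$.
- Pass $k$ is not the last and has more than $M/\ell_{k+1}^2$ bad means. By Markov's inequality, this has probability at most $\pi_k\ell_{k+1}^2\le\pi_ke^{2\ell_k}$.
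- Pass $k$ is the last and has a bad mean. This has probability at most $M\pi_k\le\pi_ke^{2\ell_k}$.

By (5), their total probability is at most $2(s+1)e^{-b}\le\delta$.

A coordinate that is not large survives a pass only if its mean is bad. Outside the excluded events, step 4 therefore never returns. A dropped coordinate has $|\theta|\le3\tau$, and its error is $|\theta|$. A coordinate retained at the end has error at most $\tau$ and mean exceeding $2\tau$ in modulus, so $|\theta|>\tau$. This proves part 1.

*Passes.* At level $i\le j$ there are at most $\ell_\infty+1\lesssim j+1$ passes. Also $\exp^{(r)}(a)\ge T$, while $\ell_\infty\lesssim1+\log T$ by (3). Hence there are at most $r+O(1)$ passes. Together these bounds give $O(r_j)$.

*Measurements.* The definition of $\ell_1$ gives

$$n_1\le4+\lambda(b+3a+3+6\log s)=4+O(\lambda(a+b)).$$

If there is a second pass, then $\ell_1<\ell_\infty$. This forces $s<\sqrt M$ and $\lambda\ell_k\ge1$ for all $k$. Since $b\ge1$, it follows that $n_k\le5\lambda b\ell_k$. By step 4 and (5), the later passes use at most

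$$5\lambda b\sum_{k\ge2}\Big(s\ell_k+\frac M{\ell_k}\Big)\le15\lambda b\big(\sqrt M(1+\log M)+M\big)\lesssim M\lambda b$$

measurements. This proves part 2. ∎

### Derivation for Lemma 5

All phases below satisfy $j\le\min(j^*,J)$, so $0\le\Delta\lesssim\eta_j$ on $A_j$. Group the terms by the offset $k=j-i$. A level-$i$ cube has volume $|Q|=2^{kp}2^{-jp}$, and $|V(Q)|\le D$. Since $\sum_k2^{-kp}\le2$, it suffices to prove, uniformly in $k$, that

$$\sum_{j\ge k}\ \sum_{\substack{Q\text{ live in phase }j\\\text{of level }i=j-k}}|Q|\max_{v\in V(Q)}\frac{\Delta(x_j(v))}{\eta_j}\lesssim1.\tag{6}$$

*Cubes that are not full.* Each contributes $O(|Q|)$. Choose in it a level-$(i+\kappa)$ subcube that is not live, and call this its *hole*. The hole has volume $2^{-\kappa p}|Q|$.

Suppose a point lies in a hole of phase $j$. For $j'\ge j+\kappa$, the level-$(j'-k)$ cube containing the point lies inside that hole. It is not live, because $P_{j'}\subseteq P_j$. Each point therefore lies in at most $\kappa$ holes. These cubes have total volume at most $\kappa2^{\kappa p}$, which bounds their contribution to (6).

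*Full cubes.* For a live cube $Q'$ of level $i+\kappa$, define

$$m_j(Q')=\min\Delta,\qquad\xi_j(Q')=\max|\hat f_{j-1}-f|,$$

both taken over $A_j\cap(Q'\times\mathcal X^{uc})$. The leader $v$ of $Q'$ satisfies $\Delta(x_j(v))\le m_j(Q')+2\xi_j(Q')$. For a full cube $Q$, every member of $V(Q)$ is such a leader. It remains to bound

$$\sum_j\sum_{Q'}|Q'|\frac{m_j(Q')}{\eta_j}\qquad\text{and}\qquad\sum_j\sum_{Q'}|Q'|\frac{\xi_j(Q')}{\eta_j},\tag{7}$$

where $Q'$ ranges over the live cubes of level $j-k+\kappa$.

*The first sum in (7).* Fix $c\in\mathcal X^c$, and let $Q'_j$ be the cube of level $j-k+\kappa$ containing $c$. If none of these cubes is live in its phase, $c$ contributes nothing. Otherwise let $j_1$ be the last phase under consideration in which $Q'_j$ is live. Both $Q'_j$ and $A_j$ decrease with $j$, so

$$m_j(Q'_j)\le m_{j_1}(Q'_{j_1})\lesssim\eta_{j_1}\qquad(k\le j\le j_1).$$

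Thus $\sum_jm_j(Q'_j)/\eta_j\lesssim\sum_{j\le j_1}2^{-(j_1-j)\nu}\lesssim1$. Integrating over $c$ bounds the first sum.

*The second sum in (7).* The term $j=0$ is at most one. For $j\ge1$, phase $j-1$ succeeded. Using the operators and vectors of that phase, Lemma 1 gives $f-\hat f_{j-1}=\sum_{n=1}^j\phi_n$ on $\Omega_{j-1}$, where

$$\phi_n=I_{j-n}(\theta_{j-n}-\hat\theta_{j-n})+\mathbf 1\{n=1\}(f-I_{j-1}f).$$

Extend $\phi_n$ by zero outside $\Omega_{j-1}$. Lemma 1 and the two bounds in Lemma 2(1) give

$$\sup|\phi_n|\lesssim\eta_j2^{-n/2},\qquad\sum_{R\text{ of level }j-n}\sup_R|\phi_n|^2\lesssim\eta_{j-n}^2.$$

Put $l=\max(0,i-n)$, so that $l\le j-n$ and $l\le i+\kappa$. Passing to the coarser cubes $Q''$ of level $l$ and applying Cauchy–Schwarz,

$$\sum_{Q'}|Q'|\sup_{Q'\times\mathcal X^{uc}}|\phi_n|\le2^{-lp}\sum_{Q''}\sup_{Q''\times\mathcal X^{uc}}|\phi_n|\lesssim2^{-lp/2}\eta_{j-n}\le\eta_j\,2^{n(\nu+p/2)-ip/2}.$$

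Combining the two estimates gives

$$\sum_{Q'}|Q'|\frac{\xi_j(Q')}{\eta_j}\lesssim\sum_{n\ge1}\min\big\{2^{-n/2},\,2^{n(\nu+p/2)-ip/2}\big\}\lesssim2^{-n_0/2},\qquad n_0=\frac{ip}{2\nu+p+1}.$$

The last step splits the sum at $n_0$, where the two expressions are equal. The bound decays geometrically in $i=j-k$, so its sum over $j\ge k$ is bounded uniformly in $k$. This proves (6). ∎
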